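# Testing inverse problems: how many evaluations of the operator are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider signal detection in the mildly ill-posed model $Y=Tf+\sigma\xi$, where the singular values of $T$ decay like $j^{-t}$ and $f$ has smoothness $s$. Laurent, Loubes and Marteau showed that minimax tests of the direct hypothesis $Tf=0$ are also minimax for $f=0$, and suggested that this should help when $T$ is unknown or hard to handle. We study this situation. The statistician may only apply $T$ or $T^*$ to $k$ vectors, chosen adaptively after seeing the data. Up to logarithmic factors, we determine the minimax radii of the direct and the inverse problem as functions of $k$, $\sigma$ and the dimension, for all $s,t>0$. The lower bounds hold for all randomized procedures and use no complexity assumption. When $1/(4t)$ is an integer, a bounded number of evaluations is nearly minimax. For every other $t$, in large dimension, both problems require $\sigma^{-4t/((t+1)(4s+4t+1))}$ evaluations, up to logarithms. This is polynomially more than is needed to reconstruct $f$ at the minimax rate.

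## 1 Introduction

In a statistical inverse problem one observes

$$Y=Tf+\sigma\xi, \tag{1}$$

where $T$ is a linear operator, $\sigma$ a noise level and $\xi$ a Gaussian white noise. Signal detection consists in testing $f=0$. For a known operator, minimax separation rates are given in [15] and [18].

Laurent, Loubes and Marteau [17] asked whether this task is really an inverse problem. They proved that, on the usual ellipsoids, a test which is minimax for separation in $\|Tf\|$ is also minimax for separation in $\|f\|$. They concluded that inversion can be avoided, that few computations are needed, and that unknown operators could be treated in this way. Their direct test, however, uses the leading left singular vectors of $T$, and these have to be computed. Later work on partially unknown operators [22, 16, 24] lets the singular values be uncertain but keeps the singular vectors known. The tests of [21] avoid the singular vectors by applying a regularization scheme, which is an inversion.

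When $T$ is given by a numerical solver, the available operations are $v\mapsto Tv$ and $v\mapsto T^*v$. We call each such evaluation a *call*. The question of [17] then takes a quantitative form: how well can one test with $k$ calls, and is testing cheaper than inverting?

We answer both questions. Let $D$ be the number of coefficients used by the minimax test when $T$ is known. In large dimension, and apart from an exceptional sequence of values of $t$, the critical number of calls is $D^{t/(t+1)}$ up to logarithms. This number is the same for the direct and the inverse problem, and it is polynomially larger than the cost of minimax estimation. Below it, the radius deteriorates as an explicit power of $k$.

The closest statistical results concern particular procedures in kernel regression. Liu and Cheng [19] find the number of gradient steps needed by a Wald statistic, and observe that it exceeds the stopping time for estimation. Liu, Shang and Cheng [20] find the sketch dimension needed by a randomly projected statistic. In our notation these counts correspond to $D^{2t}$ and $D$. Neither is a lower bound for general procedures.

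General lower bounds on matrix-vector products are known in numerical linear algebra. Those of [25] and [6] concern extreme eigenvalues and linear systems. Those of Chewi et al. [8] and of Dereziński, Epperly and Meyer [10] simulate $k$ adaptive queries by a block Krylov method with about $k^2$ queries. They use eigenvalues of very high multiplicity, and the bound of [10] for spectral sums requires a dimension of order $k^6$. This loses polynomial factors for a decaying spectrum, where $k^2$ queries can remove $k^2$ singular values. We use a different argument, based on the analytic continuation of the resolvent of a partially observed Gaussian matrix.

Section 2 defines the framework. The rates and their consequences are stated in Section 3. Section 4 presents the random matrix result behind the lower bound. Section 5 contains some remarks, and all proofs are given in Section 6.

## 2 Signal detection with limited access to the operator

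As is usual for iterative methods (see [14]), we work with a discretized model. In (1), $T$ is a real $N\times N$ matrix and $\xi\sim\mathcal N(0,I_N)$. The dimension $N$ may be arbitrarily large. Write $T\phi_j=b_j\psi_j$, with $b_1\ge\dots\ge b_N$, for a singular value decomposition (SVD).

Fix $s,t,R>0$ and $0<c_0<1<C_0$. The operator is only known to belong to

$$\mathcal T=\{T:\ c_0j^{-t}\le b_j\le C_0j^{-t}\ \text{ for } 1\le j\le N\}.$$

The constants $c_0$ and $C_0$ may be as close to $1$ as one likes. The signal belongs to the ellipsoid used in [17],

$$\mathcal E(T)=\Big\{f:\ \sum_j j^{2s}\langle f,\phi_j\rangle^2\le R^2\ \text{ for some SVD of }T\Big\}.$$

Up to the value of the radius, this is the source condition $f=(T^*T)^{s/2t}g$, $\|g\|\le R$.

**Definition 2.1** *A $k$-call procedure receives $Y$ and an independent random seed. At most $k$ times, it chooses a vector $v\in\mathbb R^N$ and asks for the exact value of either $Tv$ or $T^*v$. Each choice, and the final output, is an arbitrary measurable function of everything seen before. A $k$-call test $\Phi$ is such a procedure with output in $\{0,1\}$.*

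Computations between calls are free, and all parameters of the classes may be used. Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. The radius $\rho_k^{IP}$ of the *inverse problem* is the infimum of the $\rho>0$ for which some $k$-call test satisfies

$$\sup_{T\in\mathcal T}P_{T,0}(\Phi=1)\le\alpha,\qquad \sup_{T\in\mathcal T}\ \sup_{f\in\mathcal E(T),\ \|f\|\ge\rho}P_{T,f}(\Phi=0)\le\beta .$$

The radius $\rho_k^{DP}$ of the *direct problem* is defined in the same way, with $\|Tf\|\ge\rho$ in place of $\|f\|\ge\rho$.

Set

$$D=\sigma^{-4/(4s+4t+1)},$$

and assume throughout that $N\ge D$. When $T$ is known, the two radii are of order $D^{-s}$ and $D^{-s-t}$ [3, 15, 18]. We call these the *classical rates*.

The letters $c,C$ denote positive constants which depend only on $s,t,R,c_0,C_0,\alpha,\beta$ and may change from line to line. We write $x\asymp y$ if $c\le x/y\le C$. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms, and $\preceq$ is the positive semidefinite order.

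## 3 Testing rates under a budget constraint

Let $q=\lceil 1/(4t)\rceil$, so that $q=1$ when $t\ge1/4$. For an integer $p\ge0$ and a real $x\ge1$, define

$$J_p(x)=D\Big(\frac xD\Big)^{\gamma_p},\qquad \gamma_p=\frac{4pt-1}{4s+4t+4pt}.$$

Equivalently, $J_p(x)$ is the solution $J$ of

$$J^{-2s-2t}(x/J)^{2pt}=\sigma^2\sqrt x . \tag{2}$$

Given a budget $k$, put

$$m=\min(k^{1+1/t},D),\qquad J=\max\{J_q(m),\,J_{q-1}(N)\}. \tag{3}$$

Since $\gamma_{q-1}<0\le\gamma_q<1$, we have $m\le J\le D$. The second term of the maximum plays no role once $N$ exceeds a fixed power of $1/\sigma$. Finally, let $\ell=\log N$ if $1/(4t)$ is an integer, and $\ell=1$ otherwise.

**Theorem 3.1** *There are constants $\sigma_0,k_0,C$ such that, for all $\sigma\le\sigma_0$, $N\ge D$ and $k\ge k_0$,*

$$(\log 1/\sigma)^{-C}J^{-s}\le\rho_k^{IP}\le C\ell^{1/4}J^{-s},$$

$$(\log 1/\sigma)^{-C}J^{-s-t}\le\rho_k^{DP}\le C\ell^{1/4}J^{-s-t}.$$

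*Both upper bounds are attained by the same test, which has level $\alpha$ for every matrix $T$.*

Table 1 gives an example.

| | $k_0\le k\le\sigma^{-2/9}$ | $k\ge\sigma^{-2/9}$ |
|---|---|---|
| $\rho_k^{IP}$ | $\sigma^{1/3}k^{-1/2}$ | $\sigma^{4/9}$ |
| $\rho_k^{DP}$ | $\sigma^{2/3}k^{-1}$ | $\sigma^{8/9}$ |

Table 1: *Minimax radii, up to logarithms, for $s=t=1$ and $N\ge\sigma^{-4/3}$.*

We say that a family of tests indexed by $\sigma$ is *nearly minimax* if its radius is within a fixed power of $\log(1/\sigma)$ of the classical rate. Let $k_\star=D^{t/(t+1)}$.

**Corollary 3.2** *Let $\sigma$ be small enough.*

- *If $1/(4t)$ is an integer, $k_0$ calls attain both classical rates up to a factor $C(\log N)^{1/4}$.*
- *Otherwise, $\lceil k_\star\rceil$ calls attain both classical rates up to a constant. Conversely, suppose that $N\ge D^{1+\delta}$ for a fixed $\delta>0$. Then any family of tests which is nearly minimax for either problem uses at least $k_\star(\log1/\sigma)^{-O(1)}$ calls.*

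The exceptional values include $t=1/4$, the decay of the Radon transform in the plane. For the other values, $k_\star$ should be compared with the cost of reconstruction. Let $D_e=\sigma^{-4/(4s+4t+2)}$. For a known operator, the minimax rate of estimation is $D_e^{-s}$ [7].

**Proposition 3.3** *For small $\sigma$, there is an estimator $\hat f$ using at most $CD_e^{t/(t+1)}\log N$ calls such that $P_{T,f}(\|\hat f-f\|>CD_e^{-s})\le\beta$ for all $T\in\mathcal T$ and $f\in\mathcal E(T)$.*

The ratio $D/D_e$ is a positive power of $1/\sigma$. Suppose that $t$ is not exceptional and that $N\ge D^{1+\delta}$ is polynomial in $1/\sigma$. Then **every nearly minimax test, direct or not, needs polynomially more calls than minimax reconstruction of $f$.**

The upper bounds rest on two lemmas which combine known ideas. The first calibrates a quadratic statistic by simulation, as in Barnard's Monte Carlo test [4]. Let $\xi_1,\dots,\xi_{\lceil1/\alpha\rceil}$ be simulated independent copies of $\xi$. For a symmetric matrix $M$, let $\Phi_M$ reject when

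$$\langle Y,MY\rangle>\sigma^2\max_i\langle\xi_i,M\xi_i\rangle .$$

**Lemma 3.4** *The test $\Phi_M$ has level $\alpha$. There is a constant $C_1$ such that $P_{T,f}(\Phi_M=0)\le\beta/2$ whenever $M\succeq0$ and $\langle Tf,MTf\rangle\ge C_1\sigma^2\|M\|_2>0$.*

The second approximates the Tikhonov inverse, whose use for testing is studied in [21]. We remove the large singular values with a randomized preconditioner, in the spirit of [13, 12], and treat the others by Chebyshev iteration, as in [2].

**Lemma 3.5** *Let $r$ be an integer with $2\le r\le N/2$, let $0<\varepsilon\le1/2$, and put $\mu=r^{-2t-2}$ and $H_0=(T^*T+\mu I)^{-1}$. After $Cr$ calls which do not involve $Y$, one has access to a random symmetric matrix $H$ such that each product $Hv$ costs at most $Cr\log(2/\varepsilon)$ calls. For every $T\in\mathcal T$, with probability at least $1-\beta/2$,*

$$(1-\varepsilon)H_0\preceq H\preceq(1+\varepsilon)H_0. \tag{4}$$

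## 4 Adaptive queries to a Gaussian matrix

This section presents the main tool for the lower bound. Let $G$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble (GOE). Thus $G$ is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it.

**Definition 4.1** *A $k$-query algorithm has a random seed independent of $G$. It chooses $v_1,\dots,v_k\in\mathbb R^n$ successively, and observes $Gv_i$ before choosing $v_{i+1}$. Its output is a measurable function of the seed and of the answers.*

For $k<n$ we may, and do, assume that the $v_i$ are orthonormal. Indeed, one can orthonormalize the queries and replace a redundant one by a new direction.

The first result says that no algorithm can align its queries with the eigenvectors whose eigenvalues are close to zero.

**Lemma 4.2** *There is an absolute constant $L_0$ such that the following holds for all integers $k\ge1$, $L\ge L_0$ and $n\ge kL^2$. Put $\kappa=L/\sqrt n$ and $K=\kappa^2(G^2+\kappa^2I)^{-1}$. For any $k$-query algorithm, with probability at least $1-2ke^{-L/32}$,*

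$$\langle v_i,Kv_i\rangle\le 16L/n\qquad\text{for all } i\le k. \tag{5}$$

It follows that the correlation of any output with the resolvent extends analytically through the spectrum, up to a very small error.

**Theorem 4.3** *Let $k,L,n$ be as in Lemma 4.2. Let $B$ be a real symmetric matrix output by a $k$-query algorithm, with $\mathbb E\|B\|_1^2\le B_0^2$. There is a function $F$, holomorphic and bounded by $6B_0\sqrt n$ on the disc $|\zeta|<1/(4\sqrt n)$, such that*

$$\big|\mathbb E\operatorname{tr}\big(B(G-\zeta I)^{-1}\big)-F(\zeta)\big|\le\frac{2B_0\sqrt k\,e^{-L/64}}{\operatorname{Im}\zeta}$$

*at all points of the disc with $\operatorname{Im}\zeta>0$.*

Here is how the theorem will be used. We hide a GOE block of size slightly larger than $k$ inside $T$. We then study the sensitivity of the power of a test to signal energy placed at a singular value $y$. By Theorem 4.3, a suitable average of this sensitivity is almost an even analytic function of $y$. By Bessel's inequality, it is small wherever $y$ has high multiplicity. Interpolation then shows that it is also small at the singular value which carries the signal.

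## 5 Concluding remarks

The hierarchy found in [17] persists under a budget. By (9) below, a test which attains the direct radius of Theorem 3.1 also attains the inverse one. The direct formulation nevertheless saves no calls, up to logarithms.

Testing without inversion remains possible at a slower rate. By Theorem 3.1, a bounded number of calls already gives a radius which is a power of $\sigma$.

We have treated polynomial singular values and Sobolev smoothness. In the three other cases of [17, Table 1], the minimax test uses only a polylogarithmic number of coefficients. For instance, let $b_j\asymp e^{-\gamma j}$, keep the ellipsoid $\mathcal E(T)$, and put $J'=\log(1/\sigma)/(3\gamma)$. If $\|f\|^2\ge2R^2J'^{-2s}$, then $\|T^*Tf\|^2\ge c\sigma^{4/3}J'^{-2s}$, which is much larger than $\sigma^2$. By Lemma 3.4, the test $\Phi_{TT^*}$ attains the minimax rate $(\log1/\sigma)^{-s}$ with a bounded number of calls. In terms of calls, the mildly ill-posed case is thus the difficult one.

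Two limitations should be noted. We have not removed the logarithmic gap between the bounds. Moreover, the lower bound is a worst case over $\mathcal T$, so it does not apply when more structure is known, such as the singular vectors of a convolution.

## 6 Proofs

### 6.1 Technical tools

We use the following published results.

**(R1)** [5, Theorem 1.1 and Remark 1.3]. Let $s_n(z)=n^{-1}\operatorname{tr}(G/\sqrt n-z)^{-1}$, and let $s_\infty$ be the Stieltjes transform of the semicircle law on $[-2,2]$. There are absolute constants $y_0,C$ such that, for $0<y\le y_0$ and $p\ge1$,
$$\mathbb E|s_n(\mathrm iy)-s_\infty(\mathrm iy)|^p\le(Cp)^{p/2}(ny)^{-p}.$$

**(R2)** We have $P(\|G\|>3\sqrt n)\le2e^{-cn}$. Let $\varrho_1,\varrho_2$ be the one-point and two-point correlation functions of the eigenvalues of $G$, with $\int\varrho_1=n$. They are continuous, and for large $n$ and $|x|,|y|\le2/\sqrt n$,
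$$\varrho_1(x)\asymp\sqrt n,\qquad \varrho_2(x,y)\le Cn .$$
These bounds follow from the locally uniform convergence of the rescaled correlation functions at the center of the spectrum. See [1, Section 3.9] or [23, Chapter 7].

**(R3)** [13, Corollary 10.10]. Let $2\le r\le N/2$ and let $\Omega$ be an $N\times2r$ standard Gaussian matrix. The orthogonal projection $\Pi$ on the range of $(TT^*)^qT\Omega$ satisfies
$$\mathbb E\|(I-\Pi)T\|\le\Big[3b_{r+1}^{2q+1}+4\Big(\frac1r\sum_{j>r}b_j^{4q+2}\Big)^{1/2}\Big]^{1/(2q+1)}.$$

For a $k$-query algorithm, let $\mathcal F_i$ be generated by the seed and the first $i$ answers. Let $P_i$ be the projection on $\operatorname{span}(v_1,\dots,v_i)$, and $Q_i=I-P_i$. The next lemma is standard; see [25].

**Lemma 6.1** *The matrix $G-Q_iGQ_i$ is $\mathcal F_i$-measurable. Given $\mathcal F_i$, $Q_iGQ_i$ is a GOE matrix on the range of $Q_i$. Given $\mathcal F_{i-1}$, the vector $Q_iGv_i$ is standard Gaussian on this range and independent of $Q_iGQ_i$.*

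PROOF. The first claim holds because $GP_i$ has been observed and $G$ is symmetric. For the others, argue by induction. Given $\mathcal F_{i-1}$, $v_i$ is a fixed unit vector in the range of $Q_{i-1}$. By orthogonal invariance, $\langle v_i,Gv_i\rangle$, $Q_iGv_i$ and $Q_iGQ_i$ are independent and have the stated laws. The answer $Gv_i$ reveals only the first two. ∎

We also need the law of the spectrum of $G$ given that it contains a point $x$. Write $G=G^\circ+(\operatorname{tr}G/n)I$. The variable $\operatorname{tr}G/n$ is $\mathcal N(0,2/n)$ and independent of $G^\circ$. Its density $g_n$ satisfies $\|g_n\|_\infty\le\sqrt n$ and $\|g_n'\|_\infty\le n$. Let $\lambda_i$ and $\lambda_i^\circ$ be the ordered eigenvalues of $G$ and $G^\circ$. Define a measure $\varpi_x$ on $\mathbb R^{n-1}$ by

$$\int\chi\,d\varpi_x=\sum_{i=1}^n\mathbb E\Big[g_n(x-\lambda_i^\circ)\,\chi\big((\lambda_j^\circ-\lambda_i^\circ+x)_{j\ne i}\big)\Big]. \tag{6}$$

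Integrating over $\operatorname{tr}G/n$ gives, for bounded measurable $\chi$,

$$\mathbb E\sum_i\chi\big((\lambda_j)_{j\ne i},\lambda_i\big)=\iint\chi(\Lambda,x)\,\varpi_x(d\Lambda)\,dx. \tag{7}$$

The mass of $\varpi_x$ is continuous in $x$, so it equals $\varrho_1(x)$. Put $\bar\varpi_x=\varpi_x/\varrho_1(x)$.

**Lemma 6.2** *Let $n$ be large, $|x|\le n^{-1/2}$ and $0<\varepsilon\le n^{-1/2}$. If $\Lambda\sim\bar\varpi_x$, then $\varepsilon\le|\Lambda_j|\le7\sqrt n$ for all $j$, with probability at least $1-Cne^{-cn}-C\varepsilon\sqrt n$.*

PROOF. We have $|\lambda_j^\circ-\lambda_i^\circ+x|\le2\|G\|+|x|$. By (6) and (R2), the upper bound fails with probability at most $n^{3/2}P(\|G\|>3\sqrt n)/\varrho_1(x)\le Cne^{-cn}$.

Next take a continuous $\chi$ with $\mathbf 1_{[-\varepsilon,\varepsilon]}\le\chi\le\mathbf 1_{[-2\varepsilon,2\varepsilon]}$. The quantities $\int\sum_j\chi(\Lambda_j)\,d\varpi_x$ and $\int\chi(y)\varrho_2(x,y)\,dy$ are continuous in $x$. They agree almost everywhere by (7), hence everywhere. The second is at most $Cn\varepsilon$, and we divide by $\varrho_1(x)$. ∎

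### 6.2 Proof of Lemma 4.2

We adapt the Schur complement argument for delocalization of [11] to adaptively chosen directions.

With $y=L/n$, we have $\operatorname{tr}K=L\operatorname{Im}s_n(\mathrm iy)$ and $\operatorname{Im}s_\infty(\mathrm iy)=(\sqrt{y^2+4}-y)/2\ge3/4$. For large $L_0$, Markov's inequality and (R1) with $p=L$ give
$$P(\operatorname{tr}K<L/2)\le(16C/L)^{L/2}\le e^{-L}.$$

Fix $i\le k$ and write $v=v_i$. Let $X=(G-\mathrm i\kappa I)^{-1}$. Let $X'$ be the resolvent at $\mathrm i\kappa$ of the compression of $G$ to $v^\perp$, extended by zero on $v$. Then $K=\kappa\operatorname{Im}X$. Put $K'=\kappa\operatorname{Im}X'$, so that $0\preceq K'\preceq I$, and $z=(I-vv^\top)Gv$. Schur's formulas read

$$\frac1{v^\top Xv}=v^\top Gv-\mathrm i\kappa-z^\top X'z,\qquad X-X'=\frac{Xvv^\top X}{v^\top Xv}.$$

The imaginary part of the first identity gives $|v^\top Xv|\le\kappa/\langle z,K'z\rangle$. Since $\|Xv\|^2=\operatorname{Im}(v^\top Xv)/\kappa$, the second gives $\|X-X'\|_1\le1/\kappa$. Hence

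$$\langle v,Kv\rangle\le\frac{\kappa^2}{\langle z,K'z\rangle},\qquad \tau_i:=\operatorname{tr}(Q_iK')\ge\operatorname{tr}(Q_iK)-1. \tag{8}$$

Condition on $\mathcal F_{i-1}$ and $Q_iGQ_i$. By Lemma 6.1, $K'$ and $\tau_i$ are then fixed, and $z=z_0+g$ with $z_0$ fixed and $g$ standard Gaussian on the range of $Q_i$. The eigenvalues $\kappa_j$ of $Q_iK'Q_i$ lie in $[0,1]$ and sum to $\tau_i$. Anderson's inequality gives
$$\mathbb E e^{-\langle z,K'z\rangle/2}\le\mathbb E e^{-\langle g,K'g\rangle/2}=\prod_j(1+\kappa_j)^{-1/2}\le e^{-\tau_i/4}.$$
Thus $\langle z,K'z\rangle\le\tau_i/4$ has conditional probability at most $e^{-\tau_i/8}$. The event
$$\mathcal A_i=\{\tau_i\ge L/4,\ \langle z,K'z\rangle\le\tau_i/4\}$$
therefore has probability at most $e^{-L/32}$.

Suppose that $\operatorname{tr}K\ge L/2$ and that no $\mathcal A_i$ occurs. We prove (5) by induction on $i$. If it holds for all $j<i$, then
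$$\operatorname{tr}(P_iK)\le16kL/n+1\le2 .$$
By (8), $\tau_i\ge L/2-3\ge L/4$. Hence $\langle z,K'z\rangle>L/16$, and (8) gives $\langle v_i,Kv_i\rangle\le16\kappa^2/L=16L/n$. ∎

### 6.3 Proof of Theorem 4.3

We move a Gaussian integration contour, a device used for the density of states of random Schrödinger operators [9]. Here only the unobserved part of the matrix can be moved. Write $P=P_k$, $Q=Q_k$ and $\delta=n^{-1/2}$. We may assume $L_0>64$.

Let $x=\operatorname{tr}(QG)/(n-k)$. By Lemma 6.1, given $\mathcal F_k$ and $G-xQ$, the variable $x$ is $\mathcal N(0,2/(n-k))$, while $B$ and $Q$ are fixed. If $\operatorname{Im}\zeta>0$, the map
$$z\mapsto\big((G-xQ)+zQ-\zeta I\big)^{-1}$$
is holomorphic near the half-plane $\operatorname{Im}z\le0$, and its norm there is at most $1/\operatorname{Im}\zeta$. Shifting the integral in $x$ to $\mathbb R-\mathrm i\delta$ gives

$$\mathbb E\operatorname{tr}\big(B(G-\zeta I)^{-1}\big)=\mathbb E\Big[w\operatorname{tr}\big(B(G-\mathrm i\delta Q-\zeta I)^{-1}\big)\Big],$$

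where $w=\exp\big((n-k)(\delta^2+2\mathrm i\delta x)/4\big)$. In particular $|w|\le e^{1/4}$.

Let $\mathcal A$ be the event (5). On $\mathcal A$ we have $\|K^{1/2}PK^{1/2}\|\le\operatorname{tr}(PK)\le16/L$, and therefore
$$P\preceq\frac{16}L\Big(I+\frac{G^2}{\kappa^2}\Big).$$
We claim that on $\mathcal A$ the smallest singular value of $G-\mathrm i\delta Q$ exceeds $\delta/2$. Suppose that a unit vector $u\in\mathbb C^n$ satisfies $\|(G-\mathrm i\delta Q)u\|\le\delta/2$. The imaginary part of $u^*(G-\mathrm i\delta Q)u$ is $-\delta\|Qu\|^2$, so $\|Qu\|^2\le1/2$. Moreover $\|Gu\|\le3\delta/2\le\kappa$, so $\|Pu\|^2\le32/L<1/2$. This contradicts $\|u\|=1$.

On $\mathcal A$, the matrix $(G-\mathrm i\delta Q-\zeta I)^{-1}$ is thus holomorphic in $|\zeta|<\delta/4$, with norm at most $4\sqrt n$. Define
$$F(\zeta)=\mathbb E\Big[\mathbf 1_{\mathcal A}\,w\operatorname{tr}\big(B(G-\mathrm i\delta Q-\zeta I)^{-1}\big)\Big].$$
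Then $F$ is holomorphic and $|F|\le4e^{1/4}B_0\sqrt n$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal A^c$ is at most $e^{1/4}B_0(2ke^{-L/32})^{1/2}/\operatorname{Im}\zeta$. ∎

### 6.4 Proofs of Lemmas 3.4 and 3.5

*Lemma 3.4.* Under the null hypothesis the $\lceil1/\alpha\rceil+1$ statistics are exchangeable, which gives the level. Put $\nu=Tf$ and $\Delta=\langle\nu,M\nu\rangle$. Each difference $\langle Y,MY\rangle-\sigma^2\langle\xi_i,M\xi_i\rangle$ has mean $\Delta$. Since $\|M\nu\|^2\le\|M\|_2\Delta$, its variance is
$$4\sigma^2\|M\nu\|^2+4\sigma^4\|M\|_2^2\le(4/C_1+4/C_1^2)\Delta^2 .$$
Chebyshev's inequality and a union bound conclude. ∎

*Lemma 3.5.* Compute the projection $\Pi$ of (R3), and apply $T^*$ to an orthonormal basis of its range. This takes $Cr$ calls and determines the matrix $E=T^*\Pi T+\mu I$. Since $(4q+2)t>1$, (R3) gives $\mathbb E\|(I-\Pi)T\|\le Cr^{-t}$. With probability at least $1-\beta/2$ we therefore have
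$$0\preceq T^*(I-\Pi)T\preceq C_2r^{-2t}I=C_2r^2\mu I,$$
for some constant $C_2$. On this event, the spectrum of $A=E^{-1/2}(T^*T+\mu I)E^{-1/2}$ lies in $[1,1+C_2r^2]$.

Chebyshev polynomials provide a polynomial $\mathsf P$ of degree at most $Cr\log(2/\varepsilon)$ with $|x\mathsf P(x)-1|\le\varepsilon$ on this interval. Take $H=E^{-1/2}\mathsf P(A)E^{-1/2}$. A product with $A$ costs two calls, and (4) follows from $H_0=E^{-1/2}A^{-1}E^{-1/2}$. ∎

### 6.5 Proof of Theorem 3.1: upper bounds

Splitting the coefficients at the index $J$, as in [17, Lemma 3.2], gives

$$\|f\|^2\le c_0^{-2}J^{2t}\|Tf\|^2+R^2J^{-2s}\qquad\text{for } f\in\mathcal E(T). \tag{9}$$

It is therefore enough to treat the direct problem.

Let $J'=J_p(x)$, and let $\Pi'$ be the projection on $\operatorname{span}(\psi_j,\ j\le J')$. Suppose that a symmetric matrix $W$ satisfies

$$W\succeq c(x/J')^{2t}\Pi',\qquad\|W^p\|_2^2\le C\ell x. \tag{10}$$

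Let $f\in\mathcal E(T)$ and $\nu=Tf$, with $\|\nu\|\ge C_3\ell^{1/4}J'^{-s-t}$ for a large constant $C_3$. Then
$$\|\nu-\Pi'\nu\|^2\le C_0^2R^2J'^{-2s-2t}\le\|\nu\|^2/2 .$$
By Jensen's inequality, (10) and (2),
$$\langle\nu,W^p\nu\rangle\ge\|\nu\|^2\Big(\frac{\langle\nu,W\nu\rangle}{\|\nu\|^2}\Big)^p\ge c\,(x/J')^{2pt}\|\nu\|^2\ge cC_3^2\sigma^2\sqrt{\ell x}.$$
By Lemma 3.4, the test $\Phi_{W^p}$ detects $f$ with probability at least $1-\beta/2$. We apply this in two ways.

First take $W=N^{2t}TT^*$, $x=N$ and $p=q-1$. Since $4pt<1$, we have $\sum_{j\le N}(N/j)^{4pt}\le CN$, and (10) holds. The test uses a bounded number of calls, and $J'=J_{q-1}(N)$.

Next take $r=\lfloor\min(k,k_\star)/C_4\rfloor$, $x=r^{1+1/t}$, $p=q$ and $W=THT^*$, where $H$ is given by Lemma 3.5 with $\varepsilon=1/2$. For $C_4$ large, the test uses at most $k$ calls and $2r\le N$. For $k_0$ large and $\sigma_0$ small, $r\ge2$ and $x\asymp m$. Hence $x\le J'\asymp J_q(m)$.

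On the event (4), $W$ lies between $1/2$ and $3/2$ times $TH_0T^*$. As $\mu=x^{-2t}$, the eigenvalues of $TH_0T^*$ are
$$w_j=\frac{b_j^2}{b_j^2+\mu}\asymp\min\{1,(x/j)^{2t}\}.$$
Since $4qt\ge1$, we have $\sum_jw_j^{2q}\le C\ell x$, so (10) holds. The second kind error is at most $\beta/2+\beta/2$. The level is $\alpha$ conditionally on $H$, whatever $T$ is.

We choose between the two tests according to which term in (3) is larger. ∎

### 6.6 Proof of Theorem 3.1: lower bounds

Below, $o(1)$ refers to $\sigma\to0$, uniformly in $k$, $N$ and the test.

**Step 1: reductions.** For every $k$, the classical bounds

$$\rho_k^{IP}\ge cD^{-s},\qquad\rho_k^{DP}\ge cD^{-s-t} \tag{11}$$

hold. Indeed, take $T=\operatorname{diag}(j^{-t})$. Give $f$ independent coordinates $\pm c'D^{-s-1/2}$ for $D/2<j\le D$, and zero elsewhere. The $\chi^2$ divergence of this mixture from the null is at most $e^{Cc'^4}-1$, which is small with $c'$.

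We may assume that $N\le N_0:=\lceil D^{1+\gamma_q/|\gamma_{q-1}|}\rceil$. For $N\ge N_0$ we have $J_{q-1}(N)\le J_q(1)$, so $J$ does not depend on $N$. A test in dimension $N$ yields one in dimension $N_0$: apply it to $T\oplus\operatorname{diag}(j^{-t})_{N_0<j\le N}$, and complete $Y$ with simulated noise. The enlarged matrix belongs to $\mathcal T$, because sorting preserves bounds by decreasing sequences. The index of each singular value is multiplied by at most $(C_0/c_0)^{1/t}$. The reduction thus only replaces $R$ by $(c_0/C_0)^{s/t}R$.

We now have $\log N\asymp\log(1/\sigma)$. Put $L=\lceil\log^2N\rceil$, so that $e^{-cL}$ is smaller than any fixed power of $1/N$ or of $\sigma$. If $J>DL^{-2-5/t}$, the result follows from (11). We may therefore assume that

$$m=k^{1+1/t}\le J\le NL^{-2-5/t}. \tag{12}$$

**Step 2: the prior.** Set

$$n=kL^2,\qquad a=\frac{n^{-t-1/2}}L,\qquad h=\frac a{40L\sqrt n}=\frac{m^{-t}}{40L^{2t+4}},\qquad b=\frac{J^{-t}}{40L^{2t+4}},$$

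$$h_0=N^{-t},\qquad\eta=\sigma N^{-s-2t-1},\qquad\theta=\frac R2\Big(\frac b{2C_0}\Big)^{s/t}.$$

By (12), $h_0/b\le40/L$, so $qh_0<b\le h$ for small $\sigma$. Let $S$ be the list of $N-n-1$ numbers made of

- $\lceil m\rceil$ copies of each of $h,2h,\dots,Lh$;
- $\lceil N/L\rceil$ copies of each of $h_0,2h_0,\dots,qh_0$;
- the numbers $j^{-t}$ for $j\le N'$, where $N'$ is determined by the length of the list.

By (12), $N'=(1-o(1))N$.

Draw independently $\Lambda\sim\bar\varpi_{b/a}$, two Haar orthogonal matrices $U,V$, and an $N\times N$ standard Gaussian matrix $Z$. Define

$$T=U\big(\operatorname{diag}(b,S,a\Lambda,b)+\eta Z\big)V^\top,\qquad f=\theta Ve_1 .$$

We check that, with probability $1-o(1)$,

$$T\in\mathcal T,\qquad f\in\mathcal E(T),\qquad\|f\|=\theta,\qquad\|Tf\|\ge\theta b/2. \tag{13}$$

We have $h_0/a\le b/a\le1/(40L\sqrt n)$. By Lemma 6.2, with probability $1-o(1)$, $h_0\le|a\Lambda_j|\le7n^{-t}/L$ for all $j$. We also have $\|Z\|\le3\sqrt N$ with probability $1-o(1)$. We work on these two events.

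Apart from the numbers $j^{-t}$, the diagonal entries form three groups: the $a\Lambda_j$, the multiples of $h$ together with the two entries $b$, and the multiples of $h_0$. For each group, multiply its size by its largest modulus raised to the power $1/t$. The three products are at most
$$(7/L)^{1/t},\qquad(L\lceil m\rceil+2)(Lh)^{1/t},\qquad q\lceil N/L\rceil(qh_0)^{1/t},$$
and each is $o(1)$. Uniformly in $y>0$, at most $(1+o(1))y^{-1/t}$ entries therefore have modulus at least $y$. So the $j$-th largest modulus is at most $(1+o(1))j^{-t}$. It is at least $j^{-t}$ if $j\le N'$, and at least $N^{-t}\ge(1-o(1))j^{-t}$ otherwise. Adding $\eta Z$ moves each singular value by $o(N^{-t})$. Hence $T\in\mathcal T$. Likewise $\|Tf\|\ge\theta(b-3\eta\sqrt N)\ge\theta b/2$.

Finally, $\|(T^*T-b^2I)f\|\le C\theta\eta\sqrt N$. The projection of $f$ on the $\phi_j$ with $b_j<b/2$ thus has norm at most $C\theta\eta\sqrt N/b^2=o(N^{-s})$. The other indices satisfy $j\le(2C_0/b)^{1/t}$. Hence $\sum_jj^{2s}\langle f,\phi_j\rangle^2\le R^2/4+o(1)$, and (13) is proved.

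**Step 3: symmetries of the power.** Fix a $k$-call test. Write $\Phi(T,Y)$ for its probability of rejection, given the operator and the data. For a matrix $A$ and vectors $y,w$, define

$$\bar\Phi(A,y)=\mathbb E\,\Phi\big(U(A+\eta Z)V^\top,\sigma Uy\big),\qquad\mathcal P(A,w)=\mathbb E\,\bar\Phi(A,w+\xi).$$

For orthogonal matrices $O,O'$, the invariance of the laws of $U,V,Z,\xi$ gives

$$\mathcal P(OAO',Ow)=\mathcal P(A,w). \tag{14}$$

Bounding the total variation distance between Gaussian shifts gives $|\bar\Phi(A,y)-\bar\Phi(A',y)|\le\|A-A'\|_2/\eta$. The function $\mathcal P(A,\cdot)$ is smooth, and its second derivative along a unit vector $v$ is

$$\partial_v^2\mathcal P(A,w)=\mathbb E\big[\bar\Phi(A,w+\xi)(\langle\xi,v\rangle^2-1)\big]. \tag{15}$$

For $u\ge0$, $z\in\mathbb R^{n-1}$ and $y\in\mathbb R$, put
$$d_u(z,y)=\partial^2_{e_N}\mathcal P\big(\operatorname{diag}(b,S,z,y),ue_1\big).$$
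This function has three properties.

(a) It is bounded by $\sqrt2$ and is $(\sqrt2/\eta)$-Lipschitz in $(z,y)$. It is invariant under permutations of $z$ and under sign changes of the entries of $(z,y)$. This follows from (14) and (15).

(b) If $y$ occurs $p$ times in $S$, then $|d_u(z,y)|\le\sqrt{2/p}$. Indeed, by (14), the second derivatives along the $p$ corresponding coordinates all equal $d_u(z,y)$. The variables $(\langle\xi,e_j\rangle^2-1)/\sqrt2$ are orthonormal and $0\le\bar\Phi\le1$, so the claim follows from (15) and Bessel's inequality.

(c) We have $\frac{\partial}{\partial u}\mathcal P(\operatorname{diag}(b,S,z,b),ue_1)=u\,d_u(z,b)$. Indeed, the first and last diagonal entries are equal, so by (14) the restriction of $\mathcal P$ to $\operatorname{span}(e_1,e_N)$ is radial. Every smooth radial function $\chi$ on the plane satisfies $\partial_1\chi(u,0)=u\,\partial_2^2\chi(u,0)$.

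Now define

$$\Psi_u(x)=\int d_u(a\Lambda,ax)\,\varpi_x(d\Lambda),\qquad\bar{\mathcal P}(u)=\int\mathcal P\big(\operatorname{diag}(b,S,a\Lambda,b),ue_1\big)\,\bar\varpi_{b/a}(d\Lambda).$$

By (c),

$$\bar{\mathcal P}'(u)=u\,\Psi_u(b/a)/\varrho_1(b/a). \tag{16}$$

By (a) and (6), $\Psi_u$ is bounded by $N^C$ and is $N^C$-Lipschitz. It is also even, by (a) and because $-G^\circ$ has the same law as $G^\circ$.

**Step 4: $\Psi_u$ is almost analytic.** Let $G$ be an $n\times n$ GOE matrix independent of $U,V,Z,\xi$. Run the test with operator and data
$$U\big((\operatorname{diag}(b,S)\oplus aG)+\eta Z\big)V^\top\qquad\text{and}\qquad\sigma U(ue_1+\xi).$$
The data do not involve $G$, and each call can be answered with one product by $G$. This is therefore a $k$-query algorithm, whose seed contains $U,V,Z,\xi$ and the seed of the test.

Let $\xi'$ consist of the last $n$ coordinates of $\xi$. Let the algorithm output $B=\xi'\xi'^\top-I$ if the test rejects, and $B=0$ otherwise. We may take $B_0=3n$. If $v$ is a unit eigenvector of $G$ for $\lambda_i$, then (14) and (15) give
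$$\mathbb E[\langle v,Bv\rangle\mid G]=d_u\big(a(\lambda_j)_{j\ne i},a\lambda_i\big).$$
By (7), for $\operatorname{Im}\zeta>0$,

$$\mathbb E\operatorname{tr}\big(B(G-\zeta I)^{-1}\big)=\int\frac{\Psi_u(x')}{x'-\zeta}\,dx' .$$

Take $\zeta=x+\mathrm i\varepsilon$ with $\varepsilon=e^{-L/128}$. The imaginary part of the right side, divided by $\pi$, is the convolution of $\Psi_u$ with the Poisson kernel. Splitting the integral at $|x'-x|=\sqrt\varepsilon$ shows that it differs from $\Psi_u(x)$ by at most $N^C\sqrt\varepsilon$. Put $r_0=1/(5\sqrt n)$. With $F$ as in Theorem 4.3, we obtain
$$\big|\Psi_u(x)-\pi^{-1}\operatorname{Im}F(x+\mathrm i\varepsilon)\big|\le e^{-cL}\qquad\text{for real } |x|\le r_0 .$$

The function $z\mapsto\big(F(z+\mathrm i\varepsilon)-\overline{F(\bar z+\mathrm i\varepsilon)}\big)/(2\pi\mathrm i)$ is holomorphic near the disc $|z|\le r_0$. On the real axis it equals $\pi^{-1}\operatorname{Im}F(x+\mathrm i\varepsilon)$. Write its even part as $\Gamma(z^2)$. Then $\Gamma$ is holomorphic near the disc $|w|\le r_0^2$ and bounded there by $N^C$. Since $\Psi_u$ is even,

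$$|\Psi_u(x)-\Gamma(x^2)|\le e^{-cL}\qquad\text{for real } |x|\le r_0. \tag{17}$$

All these bounds are uniform in $u$.

**Step 5: interpolation.** Let $\mathcal S=\{h,\dots,Lh\}\cup\{h_0,\dots,qh_0\}$. Interpolate $\Gamma$ at the points $(y/a)^2$, $y\in\mathcal S$, and evaluate at $(b/a)^2$. All these points lie in $[0,r_0^2/64]$. By Hermite's remainder formula on the circle $|w|=r_0^2$, the error is at most $2N^C63^{-L}$. The Lagrange weights are
$$\omega_y=\prod_{y'\in\mathcal S\setminus\{y\}}\frac{b^2-y'^2}{y^2-y'^2}.$$

Recall that $qh_0<b\le h$. If $y=lh$, each multiple of $h_0$ contributes a factor between $0$ and $b^2/(lh)^2$. The other factors have a product of modulus at most
$$\prod_{j\le L,\ j\ne l}\frac{j^2}{|j^2-l^2|}=\frac{2(L!)^2}{(L-l)!\,(L+l)!}\le2 .$$
If $y=ih_0$, each multiple of $h$ contributes a factor in $[0,1]$. The remaining $q-1$ factors have modulus at most $b^2/h_0^2$. Therefore

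$$|\omega_{lh}|\le2\,l^{-2q}(m/J)^{2qt},\qquad|\omega_{ih_0}|\le(N/J)^{2(q-1)t}.$$

By (b) and (R2), $|\Psi_u(lh/a)|\le C\sqrt{n/m}$ and $|\Psi_u(ih_0/a)|\le C\sqrt{nL/N}$. Using (17) at the nodes and at $b/a$, we get

$$|\Psi_u(b/a)|\le C\sqrt{nL}\Big[\frac{(m/J)^{2qt}}{\sqrt m}+\frac{(N/J)^{2(q-1)t}}{\sqrt N}\Big]+e^{-cL}.$$

The left side of (2) decreases with $J$. By (3), each term in the bracket is thus at most $\sigma^2J^{2s+2t}$. Together with (16) and (R2), this gives
$$|\bar{\mathcal P}'(u)|\le Cu\sqrt L\,\sigma^2J^{2s+2t}.$$
Put $u_\star=\theta b/\sigma$. By the definitions of $\theta$ and $b$, $u_\star^2\le C\sigma^{-2}J^{-2s-2t}L^{-8}$. Hence

$$\bar{\mathcal P}(u_\star)-\bar{\mathcal P}(0)=o(1). \tag{18}$$

**Step 6: conclusion.** Suppose that the test has level $\alpha$ on $\mathcal T$. Suppose also that its second kind error is at most $\beta$, either on the alternatives $\|f\|\ge\theta$ or on the alternatives $\|Tf\|\ge\theta b/2$.

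The number $\bar{\mathcal P}(0)$ is the probability of rejection under the null when $T$ is drawn from the prior. By (13), $\bar{\mathcal P}(0)\le\alpha+o(1)$.

The number $\bar{\mathcal P}(u_\star)$ is the probability of rejection with the same operator and with data of mean $\theta bUe_1$. This mean differs from $Tf$ by $\theta\eta UZe_1$, which changes the probability by at most $\theta\eta\sqrt N/\sigma=o(1)$. By (13), $\bar{\mathcal P}(u_\star)\ge1-\beta-o(1)$.

Since $\alpha+\beta<1$, this contradicts (18) for small $\sigma$. Hence $\rho_k^{IP}\ge\theta\ge L^{-C}J^{-s}$ and $\rho_k^{DP}\ge\theta b/2\ge L^{-C}J^{-s-t}$. ∎

### 6.7 Proofs of Corollary 3.2 and Proposition 3.3

*Corollary 3.2.* We have $J=D$ if $\gamma_q=0$ or if $k\ge k_\star$, which gives the upper bounds. For the converse we may assume $k\ge k_0$, since the radii decrease with $k$. By Theorem 3.1, a nearly minimax family has $J\ge D(\log1/\sigma)^{-O(1)}$. On the other hand, $J_{q-1}(N)\le D^{1-\delta|\gamma_{q-1}|}$. Hence $J=J_q(m)$ for small $\sigma$. Since $\gamma_q>0$, this forces $m\ge D(\log1/\sigma)^{-O(1)}$. ∎

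*Proposition 3.3.* Apply Lemma 3.5 with $r=\lceil D_e^{t/(t+1)}\rceil$ and $\varepsilon=\sigma\mu/N$. Put $x=r^{1+1/t}\asymp D_e$ and $p=\lceil s/(2t)\rceil$. Define the polynomials
$$g(w)=1-(1-w^{q+1})^p,\qquad g_1(w)=g(w)/w,$$
and set $\hat f=Hg_1(I-\mu H)T^*Y$. This uses at most $Cr\log N$ calls.

Let $\hat f_0$ be the same expression with $H_0$ in place of $H$. Then $\langle\hat f_0,\phi_j\rangle=g(w_j)\langle Y,\psi_j\rangle/b_j$, where $w_j=b_j^2/(b_j^2+\mu)$. Moreover,
$$0\le g(w_j)\le C\min\{1,(x/j)^{2t(q+1)}\},\qquad0\le1-g(w_j)\le C(1-w_j)^p\le C(j/x)^s .$$
Since $4qt+2t>1$, it follows that
$$\mathbb E\|\hat f_0-f\|^2\le Cx^{-2s}+C\sigma^2x^{2t+1}\le CD_e^{-2s}.$$
On the event (4), $\|\mu H-\mu H_0\|\le\varepsilon$, so $\|\hat f-\hat f_0\|\le C\varepsilon\mu^{-1}\|T^*Y\|$. As $\mathbb E\|T^*Y\|^2\le CN$, this bound has second moment at most $C\sigma^2\le CD_e^{-2s}$. Markov's inequality concludes. ∎
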